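\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Parallel Lifelong MAPF by Record and Replay:\\ Bounded Groups Approach Centralized Throughput\\ on Regular Maps When Agents Far Outnumber Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centralized planners such as Rolling-Horizon Collision Resolution (RHCR) give high throughput in Lifelong Multi-Agent Path Finding (L-MAPF), but are expensive to run. DeWeese, Li and Qu recently parallelized RHCR over groups of nearby agents. Their guarantee is for discounted reward, and at high density one group can hold the whole fleet.

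We prove a guarantee for long-run throughput with groups of constant size. Consider $n$ agents, at any density, on an $N\times N$ map that is locally 2-connected; this allows aisles and doors one cell wide. Goals are independent, spread over the map, and drawn from a known distribution on $S$ possibilities. For every centralized planner that sees a fixed number $k$ of goals per agent, we construct a collision-free policy that keeps a fraction $1-O((S/n)^{1/19}\log^4N)$ of its throughput. The agents share a clock and a precomputed table, see $k+1$ of their own goals, and talk only to adjacent agents in bounded groups.

For goals uniform over all free cells at constant density, we obtain asymptotically optimal throughput in the same sense for almost all power-of-two service times up to $N^{1/4}$, though not for any prescribed one. In contrast, we show that no bounded-radius method can approximate a single RHCR window on a fully occupied map.
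\end{abstract}

\section{Introduction}

In \textbf{Lifelong MAPF} (L-MAPF), each agent of a fleet works through a list of goals on a grid and must not collide with the others. Performance is measured by throughput, the number of goals completed per step. RHCR \citep{rhcr} attains high throughput by repeatedly solving a joint planning problem over a short window, at a cost that grows quickly with the fleet. Rule-based methods such as PIBT \citep{pibt} are much cheaper but often deliver less.

\citet{gd} asked how RHCR can be parallelized without losing its performance. Their method, GD-RHCR, joins agents within distance $\mathcal V$ and plans for each connected component separately. With horizon $H$, discount factor $\gamma$ and an exact solver, they bound the loss by a multiple of $\gamma^{\min(H,\lfloor\mathcal V/2\rfloor+1)}$.

Two gaps separate that bound from the question. First, discounted reward is not throughput. For fixed $\gamma$ and distant goals, even standing still is nearly optimal. Second, the groups need not be small. On a crowded map they merge, and the original joint problem returns. Both gaps matter most on large, congested maps with narrow aisles.

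\subsection{Contributions}

We ask whether \emph{groups of constant size can keep the throughput of a centralized planner}. Our positive results concern $N\times N$ maps that are locally 2-connected, with independent goals from a known distribution that is spread over the map (Section~\ref{sec:model}). The planner may see any fixed number $k$ of goals per agent. Our agents see $k+1$ of their own goals and share a clock and a table.

\textbf{A compiler for centralized planners.} With $n$ agents and $S$ possible goals, every such planner can be replaced by a policy with visibility one and bounded groups, at a relative throughput loss of $O((S/n)^{1/19}\log^4N)$ (Theorem~\ref{thm:main}). The loss tends to zero when $S\le n/\log^{80}N$. The planner can be RHCR with any solver, or a throughput-optimal one, and the map can be completely full. The policy is computed in polynomial time from one suitable recording of the planner. It calls no multi-agent solver online.

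\textbf{Goals on every cell.} For spread single-cell goals, the bound on $S$ can be dropped if the planner spends more service time at each goal than our policy does (Theorem~\ref{thm:service}). At constant density this gives asymptotic optimality with the \emph{same} service time on both sides, for almost all power-of-two service times up to $N^{1/4}$ (Corollary~\ref{cor:ae}). We do not prove that the conventional case of instant service is one of them.

\textbf{Windows cannot be localized.} On a fully occupied map without obstacles, a method whose $H$-step plans depend on goals within radius $R$ may obtain only an $O((R+H)/N)$ fraction of the best possible progress (Theorem~\ref{thm:window}). A general method with bounded communication must therefore preserve something other than the value of each window.

The results are asymptotic, with large constants. We report no simulations.

\section{Related Works}

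\textbf{Lifelong MAPF.} RHCR and PIBT have no known guarantee relative to optimal throughput. The closest such guarantee that we know is due to \citet{guoyu}, whose centralized batch algorithm attains a ratio of $2/9$ on square grids with random goals and density up to $1/3$.

\textbf{Grouping in MAPF.} Groups have been formed from fixed regions \citep{shard} and from dependencies found during search \citep{winc,cert}. \citet{dlg} compute guidance for spatial groups in parallel and observe little loss in experiments. To our knowledge, none of these methods is proved to keep a $1-o(1)$ fraction of centralized throughput with bounded groups.

\textbf{Locally Interdependent Multi-Agent MDP.} Group decentralization comes from \citet{limdp,beyond}. \citet{rcsd} impose a cap on team size and bound the loss by the interactions that the partition cuts. These bounds, like that of \citet{gd}, are for discounted reward.

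\textbf{Sorting and Routing.} Implementing swaps by rotations, and then sorting or routing a grid of agents, is a known technique \citep{yu,demaine,fekete}. We use the networks of \citet{batcher} and the routing bounds of \citet{acg}. Used as the means of transport, this technique loses a constant factor. We use it for only a vanishing fraction of the time.

\textbf{Prices and Invariants.} Our single-agent problem is a Lagrangian relaxation, as in weakly coupled MDPs \citep{whittle,adelman}. Learning prices from a sample, with a union bound over price vectors, follows \citet{dh}. Following a simulated run is also the idea of \citet{hong} for restless bandits. The invariant in Theorem~\ref{thm:window} is a height function \citep{thurston}, related to the index of a reversible cellular automaton \citep{gnvw}.

\section{Motivation: Why a Window Cannot Be Split}

A natural way to parallelize RHCR is to approximate each of its window plans locally. \citet{gd} give a corridor in which local decisions cost a factor of two, and use it to motivate transitive groups. We first show that the cost can be unbounded even without obstacles.

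The \emph{progress} of an $H$-step plan is the decrease in the total distance from agents to their goals. When no goal is within reach, this is what a sum-of-costs window solver maximizes. Call a method \emph{$R$-local} if each agent's $H$ moves depend only on the initial placement, shared randomness, and the goals of agents starting within $\ell_\infty$ distance $R$ of it. A method that passes information at most $v$ cells per step is $(v+2)H$-local.

\begin{theorem}\label{thm:window}
Let $N$ be even, let $H<N/2$, and fill the obstacle-free $N\times N$ map with $n=N^2$ agents. There are two goal assignments, each admitting progress $(1-O(H/N))\,nH$, with the following property. Every $R$-local method that is collision-free for all goal assignments has expected progress at most $O((R+H)/N)\,nH$ on one of the two.
\end{theorem}

The reason is that the flow of agents around a large loop cannot respond to local information. The proof is in Appendix~\ref{app:window}.

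\textbf{Fixing the flow in advance:} A large flow needs no communication if everyone knows it beforehand. This suggests recording the planner once and replaying its motion for new goals. The set of occupied cells then evolves as in the recording, and the agents decide only \emph{who takes which recorded path}.

The difficulty is that a new goal list usually matches no recorded list. Already the number $S^2$ of start--goal pairs can far exceed the number of recorded tasks. Agents must splice pieces of many recorded paths, without agreeing on who gets which piece.

\section{Model: Planners and Local Policies}\label{sec:model}

\textbf{L-MAPF:} The $n$ agents occupy distinct free cells of an $N\times N$ grid. In each step an agent waits or moves to an adjacent free cell. Vertex and edge collisions are forbidden; as usual, the agents on a cycle may rotate. A \emph{goal} is a nonempty set of free cells, typically a single cell. All entries of all goal lists are independent with law $\mu$.

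With \emph{service time} $D$, an agent completes its current goal once it has ended $D$ consecutive steps in that goal since its previous completion. We take the conventional value $D=1$ unless stated otherwise. The throughput $\lambda$ is the long-run expected number of completions per step. We use the upper limit for planners and the lower limit for our policies.

\begin{definition}[regular map]
A map is \emph{$b$-regular} if horizontal and vertical lines cut it into an $M\times M$ array of \emph{blocks} with sides at most $b$, where $M\ge2$ is a power of two, such that:
\begin{enumerate}
\item every block has a free cell;
\item for any two blocks sharing a side, their free cells lie in a 2-connected subgraph of the map that is not a cycle and stays within distance $b$ of the two blocks.
\end{enumerate}
We fix one such subgraph for each pair and call it a \emph{patch}.
\end{definition}

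Examples with constant $b$ are the empty map, a lattice of fixed-size shelves or chutes surrounded by one-cell aisles, and a lattice of fixed-size rooms with a door in the middle of each inner wall. The obstacles need not be periodic. Dead ends are excluded.

Let $r$ be the largest power of two with $r\le N^{1/3}$. We divide the array into \emph{tiles} of $r\times r$ blocks, taking $N$ large enough that $r\le M$.

\begin{definition}[spread goals]
The law $\mu$ is \emph{$C_0$-spread} if every goal lies in one tile and every tile has probability at most $C_0r^2/M^2$.
\end{definition}

Thus no tile gets more than $C_0$ times its share. The uniform law on free cells is $b^2$-spread. A spread law has $\Omega(N^{4/3})$ possible goals, so a few saturated stations are not covered. Throughout, constants may depend on $b$, $C_0$ and the number $k$ below.

\textbf{Planners:} A \emph{planner with lookahead $k\ge1$} is any collision-free, possibly randomized rule that sees the whole history and each agent's first $k$ uncompleted goals. Its computation is unrestricted. RHCR is an example when its solver is given up to $k$ goals per agent. With $k=1$, the planner has the information available in the MDP of \citet{gd}.

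\begin{definition}[local policy]
In a \emph{local policy} an agent knows the time, its identifier, its position and a shared read-only table of size polynomial in $N$. It has private memory and randomness, and reads its own list up to the $(k+1)$-st uncompleted goal. A fixed schedule activates disjoint patches, and the agents in an active patch form a \emph{group}. An agent senses only adjacent cells and exchanges $O(1)$-bit messages only with adjacent members of its group.
\end{definition}

A patch has at most $12b^2$ cells. So a local policy is group decentralized with $\mathcal V=1$, memory and a clock, and its groups have at most $12b^2$ agents at any density.

\section{Our Method: Record and Replay}\label{sec:method}

The method has four components and is summarized in Algorithm~\ref{alg}. Its parameters $T,J,Q,\ell$ are set in Appendix~\ref{app:main}.

\textbf{Recording:} Simulate the planner and record $L=JT$ consecutive steps, divided into $J$ \emph{rounds} of length $T$. The path of one recorded agent in one round is a \emph{seat}. Divide the map into $K$ square \emph{districts} of $\ell\times\ell$ blocks, with $\ell$ much smaller than $T$.

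A seat has \emph{type} $\theta=(j,A,B,s)$ if it belongs to round $j$, starts in district $A$, ends in district $B$, and $s$ is the first goal completed on it. We put $s=\bot$ if there is none. Let $c_\theta$ be the number of seats of type $\theta$. With $S$ possible goals there are $d=JK^2(S+1)$ types, and $\sum_\theta c_\theta=nJ$.

\textbf{Itineraries:} Each real agent acts in a single-agent MDP. A state $(j,A,q,w)$ holds the round, the agent's district, its number $q$ of claimed goals, and the window $w$ of its next $k+1$ goals. The agent may stop, and must stop at $j=J$. Otherwise it requests a type $(j,A,B,s)$ and moves to round $j+1$ and district $B$. If $s$ is the first entry of $w$ and $q<Q$, it may also \emph{claim} that goal. A claim earns reward one, increases $q$, and shifts a fresh goal into $w$.

Start $n$ independent copies of this MDP, with $j=q=0$ and fresh windows, in the districts $A_1,\dots,A_n$ where the recorded agents start. For a randomized strategy $\pi$, let $G(\pi)$ be the expected total number of claims and $x_\theta(\pi)$ the expected number of requests for $\theta$. We choose $\pi$ to attain
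\begin{equation}\label{eq:lp}
U=\max_\pi\Big[G(\pi)-\beta\sum_\theta\big(x_\theta(\pi)-c_\theta\big)_+\Big],
\qquad \beta=\Lambda Q,\quad \Lambda=\lceil\log_2N^2\rceil .
\end{equation}
In terms of occupancy measures this is a linear program, of polynomial size for fixed $k$.

\textbf{Changing Seats:} Between rounds the replay pauses, and sorting networks in each district move agents to seats of the requested types. Each comparison is carried out by one group. An agent whose request is refused stops. Stopped agents ride whatever seat they are left on. The pauses are short because districts are small compared with $T$.

\textbf{Clean-Up:} After $J$ rounds each agent has read $k+1$ goals that it has not claimed. These are biased toward goals that the recording serves poorly. A routine that does not use the recording now serves them, so the next episode starts with unread lists.

Clean-up fails with a tiny probability. An affected agent then makes no requests until the next full tour of the map, which serves all of its outstanding goals.

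\begin{algorithm}[t]
\caption{Record and Replay (online part)}\label{alg}
\begin{algorithmic}[1]
\LOOP
\FOR{$N^2$ episodes}
\STATE sort the agents onto the initial cells of the recording
\FOR{$j=0,\dots,J-1$}
\STATE each agent that has not stopped draws an action from $\pi$
\STATE assign seats in all districts in parallel; refused agents stop
\STATE every agent follows its seat for $T$ steps
\ENDFOR
\STATE run clean-up $k+1$ times, serving the unclaimed goals in order
\ENDFOR
\STATE every agent tours the whole map $k+1$ times
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Agents ignore goals that they happen to complete by accident. The visits they do count occur in list order, so the true number of completions is at least the number counted.

\section{Theory: Near Optimality of Record and Replay}

\begin{theorem}\label{thm:main}
Fix $b$, $C_0$ and $k$. There is a constant $C$ with the following property. Let $n$ agents occupy a $b$-regular $N\times N$ map, and let $\mu$ be a $C_0$-spread law on at most $S$ goals. For every planner $\cP$ with lookahead $k$ there is a collision-free local policy whose throughput, from every initial placement, is at least
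\[
\Big(1-C\,(S/n)^{1/19}\log^4N\Big)\,\lambda(\cP).
\]
The policy is computed in polynomial time from the map, $\mu$, and one suitable recording of $\cP$. Per step, an agent makes $O(1)$ table look-ups and draws from stored distributions.
\end{theorem}

The proof is in Appendices~\ref{app:sort}--\ref{app:main}. It shows that a recording of any time interval in which the planner works at its long-run rate is suitable in expectation. The value $U$ in \eqref{eq:lp} certifies the quality of a particular recording.

Taking $\cP$ close to optimal shows that, under these assumptions, bounded groups approach the best throughput attainable with lookahead $k$ when $S\le n/\log^{80}N$. We need no formula for that optimum. Whatever the planner does at doors and junctions is copied step for step.

The main point is that the recording cannot overfit its goals. By duality, the seats can be inadequate for fresh goals only if some vector of seat prices proves it. A price vector has $d\ll n$ coordinates, while the recording is a sample of $n$ itineraries that fit into the seats. A martingale bound then rules out all price vectors at once.

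\textbf{Goals on every cell:} If $S$ is comparable to $n$, a cell is served too rarely in the recording for exact replay. We can instead merge nearby cells into one goal and visit them all during short pauses. This works when recorded agents remain at their goals until such a pause.

\begin{theorem}\label{thm:service}
Let the map be $b$-regular and let $\mu$ be a $C_0$-spread law on single cells, with no bound on their number. Let $D\le N^{1/4}$ and $\Gamma$ be positive integers with $\Gamma D\le N^{1/3}$. Suppose a planner with lookahead $k$ has throughput $\lambda$ with service time $\Gamma D$. Then some collision-free local policy has, with service time $D$, throughput at least
\[
\Big(1-C\,\big(N^2/(n\Gamma)\big)^{1/38}\log^4N\Big)\lambda .
\]
\end{theorem}

Let $\lambda_D^*$ be the supremum of the throughputs of planners with lookahead $k$ and service time $D$. It decreases with $D$ and cannot drop sharply at many scales. This removes the mismatch in service times for most $D$.

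\begin{corollary}\label{cor:ae}
In the setting of Theorem~\ref{thm:service}, for instance with goals uniform over all free cells, let $n\ge\rho N^2$ for a fixed $\rho>0$. Put $\delta=\log\log N/\sqrt{\log N}$. For all but an $O(\delta)$ fraction of the powers of two $D\le N^{1/4}$, some collision-free local policy with service time $D$ has throughput at least $(1-O(\delta))\lambda_D^*$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:service}.

\section{Conclusion and Future Work}

A single window of centralized planning can require communication across the map. Long-run throughput need not. On regular maps with spread, independent goals and far more agents than goals, bounded groups with a clock and one extra goal of lookahead keep almost all the throughput of any planner with fixed lookahead.

The main case left open is instant service with about as many goals as agents. Corollary~\ref{cor:ae} does not settle it. At constant density, Theorem~\ref{thm:service} reduces it to showing that a polylogarithmic service time changes the centralized optimum by a factor $1-o(1)$. Saturated stations, dead ends and execution delays also remain open.

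\appendix
\section{Proofs}

\subsection{Windows Cannot Be Localized}\label{app:window}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Put the origin at the center of the map, so that cell corners are integer points. Give an agent $i$ starting at $(x,y)$ the vector $v_i=(-\sgn y,\sgn x)$. In assignment $\sigma\in\{+1,-1\}$, its goal is the corner cell of the map in direction $\sigma v_i$. This cell is at distance at least $N/2$. The distance to a corner cell is an affine function of position, so the progress equals $\sigma F$, where
\[
F=\sum_i\langle v_i,\ \text{displacement of agent } i\rangle .
\]
Rotate all concentric square rings, counterclockwise for $\sigma=+1$ and clockwise for $\sigma=-1$. Every agent starting farther than $H$ from both axes gains $H$. There are $O(HN)$ other agents, so the progress is $nH-O(H^2N)$.

Now take an $R$-local method and fix its randomness. Since the map is full, in each step a cell is entered exactly when it is left. For an integer point $z$, take a path along cell sides from the boundary of the map to $z$. The signed number $\psi_t(z)$ of agents crossing it in step $t$ does not depend on the path. The function $\psi_t$ vanishes on the boundary and changes by at most one between adjacent points.

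The net flows across the two halves of a vertical line $x=a$ are $\psi_t(a,0)$ and its negative. The horizontal component of $v_i$ has opposite signs on the two halves. Horizontal lines behave in the same way. Hence $F$ is a sum of $O(HN)$ terms $\pm2\psi_t(z)$ with fixed signs, up to an error $O(H^2N)$ from agents that cross an axis.

Put $R'=R+H+1$. Changing one agent's goal changes moves only inside the square of radius $R+H$ around its start. A point farther than $R'$ from that start can be joined to the boundary by a straight path missing this square. So $\psi_t(z)$ depends only on the goals of agents starting within $R'$ of $z$.

Start from assignment $+1$ and switch just those agents to assignment $-1$. In this hybrid, $\psi_t(z)$ has its value under $-1$. Choose $z'$ on the same horizontal line as $z$, at distance $2R'+1$, or on the boundary if that comes first. In the hybrid, $\psi_t(z')$ has its value under $+1$. The Lipschitz bound, applied to the hybrid and to $+1$, gives
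\[
|\psi_t^+(z)-\psi_t^-(z)|\le2(2R'+1).
\]
The progress values on the two assignments therefore sum to $F^+-F^-=O(R'HN)$. Taking expectations proves the theorem.
\end{proof}

\subsection{Sorting with Bounded Groups}\label{app:sort}

Each free cell holds a \emph{token}, which is an agent or a vacancy. Tokens carry keys in $\{0,1,2\}$, and vacancies have key $1$. A \emph{gate} on an ordered pair of cells either swaps their tokens unconditionally or swaps them when the first key is larger. It leaves all other tokens where they were. All routines below are collision-free and local, and have a fixed duration.

\begin{lemma}[Nearby gates]\label{lem:gate}
Gates on any fixed family of disjoint pairs, each within one block or two adjacent blocks, can be executed in $O(1)$ steps.
\end{lemma}
\begin{proof}
Consider one pair and a patch containing it. Moving all agents on a cycle one position is collision-free, whichever cells are occupied.

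The patch is 2-connected and not a cycle, so it has two vertices joined by three internally disjoint paths $P_1,P_2,P_3$. Orient them alike, and let $P_1$ have an interior vertex. Rotate $P_1$ forward and $P_2$ backward, then $P_2$ forward and $P_3$ backward, then $P_3$ forward and $P_1$ backward. The net effect is to exchange the tokens on the last edge of $P_1$.

Any two edges of a 2-connected graph lie on a common cycle. Conjugating by rotations of that cycle gives the exchange across any edge. These exchanges generate all permutations of the patch. So our pair can be swapped by a fixed sequence of $O(1)$ rotations.

For a comparison, all agents in the patch must learn the two keys. Let the patch have $p$ cells, and fix a rooted spanning tree. In a \emph{sweep}, the non-root cells take turns, and an agent on the current cell moves to its parent if the parent is empty. Every move reduces the total depth. After $p^2$ sweeps the occupied cells are therefore closed under taking parents, and so are connected. In $p$ further steps the agents flood their keys and starting cells. They then retrace their moves in reverse time, and perform the swap or wait.

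Finally, the patch of each pair meets the patches of $O(1)$ other pairs. Color the pairs with $O(1)$ colors so that patches of one color are disjoint, and process the colors in turn.
\end{proof}

Choose one free cell in each block as its \emph{port}.

\begin{lemma}[Distant gates]\label{lem:layer}
Take disjoint rectangles of blocks with sides at most $a$. Gates on any fixed family of disjoint pairs, each within one rectangle, can be executed in $O(a)$ steps. Disjoint fixed lists of cells, each within one rectangle, can be sorted by key in $O(a\log^2N)$ steps.
\end{lemma}
\begin{proof}
Color the pairs with $O(b^2)$ colors so that pairs of one color touch disjoint blocks. Treat one color at a time. Pairs within one block are handled by Lemma~\ref{lem:gate}. For the rest, swap both tokens to the ports of their blocks. Permute the port tokens so that the two members of each pair are consecutive along a snake through the rectangle. Apply the gates, and undo the permutation and the swaps.

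Any permutation of an $a_1\times a_2$ grid can be routed in $O(a_1+a_2)$ rounds of disjoint adjacent swaps \citep{acg}. Each round takes $O(1)$ steps by Lemma~\ref{lem:gate}. The second claim follows because a list of at most $N^2$ items has a sorting network of depth $O(\log^2N)$ \citep{batcher}.
\end{proof}

\begin{lemma}[Assignment]\label{lem:assign}
In a square of $a\times a$ blocks, fix a set of labeled cells, with $c_\theta$ cells labeled $\theta$. Suppose $Y_\theta$ of the agents on these cells request $\theta$, and the other tokens request nothing. In $O(a\log^3N)$ steps the tokens on these cells can be permuted so that all but at most $\Lambda\sum_\theta(Y_\theta-c_\theta)_+$ requests are granted. Disjoint squares can be treated in parallel.
\end{lemma}
\begin{proof}
Refuse requests for labels with no cells. Place the other labels at the leaves of a binary tree of depth at most $\Lambda$, and process its levels from the root. We maintain that each unrefused request lies on a cell belonging to the same current subtree as its label.

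At a node, list the cells of the left subtree before those of the right. Give key $0$ to requests for the left, key $2$ to requests for the right, and key $1$ to all other tokens. Sort. A request on the wrong side is refused and withdrawn.

The number of left requests refused is the excess of left requests over left cells. This is at most the sum of $(Y_\theta-c_\theta)_+$ over the left labels, and the same holds on the right. So each label contributes its excess at most once per level. Each level takes $O(a\log^2N)$ steps by Lemma~\ref{lem:layer}.
\end{proof}

We will twice use the following \emph{carousel}. For even $a$, the $a\times a$ grid has a Hamiltonian cycle. Alternately swap along its two perfect matchings. Each item then moves steadily in one direction, so in $a^2$ swaps it visits every position and returns.

\begin{lemma}[Tours]\label{lem:tour}
Divide the map into squares of $a\times a$ blocks, where $a$ is a power of two. In $O(a^2D)$ steps every token can stay for $D$ steps on each free cell of its square and return to its starting cell.
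\end{lemma}
\begin{proof}
Number the free cells of each block. For each of the at most $b^2$ numbers, swap the corresponding tokens to the ports, run the carousel on the ports of each square, and swap back. (No carousel is needed if $a=1$.) At each stop, bring the port token to each cell of its block in turn, wait $D$ steps, and restore it.
\end{proof}

\subsection{Clean-Up}

Call the remaining lists \emph{fresh} if no agent has read them. Given the history, their entries are then independent with law $\mu$.

\begin{lemma}[Clean-up]\label{lem:clean}
Let $0\le Q\le N^{1/10}$, and let $N$ be large. Draw fresh lists. Suppose each agent is to spend $D$ steps in one of the first $Q+k+1$ goals of its list. The choice of these goals and the placement may depend on all the lists. There is a local routine of
\[
O\big(\sqrt{Q+1}\,N\log^3N+(Q+1)N^{2/3}D\big)
\]
steps that, with probability at least $1-N^4e^{-r^2/6}$, succeeds for every such choice and placement.
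\end{lemma}
\begin{proof}
Let $u\ge2$ be the least power of two with $u^2\ge2C_0(Q+k+1)$. Divide the map into $u\times u$ \emph{zones}. Each is a union of tiles and has $(M/u)^2$ ports. Split the agents by identifier into batches of at most $(M/u)^2$. We treat $u^2$ batches at a time, so at most $b^2$ passes are needed.

In a pass, apply Lemma~\ref{lem:assign} to all free cells to place each batch on the ports of its own zone. No request is refused, since no label is oversubscribed. Then run the carousel on the zones, exchanging their port tokens by Lemma~\ref{lem:layer}.

At each of the $u^2$ stops, an agent of the pass whose goal is in its present zone requests the tile of that goal. Apply Lemma~\ref{lem:assign} to the ports of each zone, labeled by tile, and then tour the tiles. Every batch visits every zone. So all agents are served unless some batch makes more than $r^2$ requests for one tile.

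Fix a batch and a tile. The requests are bounded by the number of agents in the batch having \emph{any} of their first $Q+k+1$ goals in the tile. This is a sum of independent indicators with mean at most
\[
(M/u)^2\,(Q+k+1)\,C_0r^2/M^2\le r^2/2 .
\]
By the Chernoff bound it exceeds $r^2$ with probability at most $e^{-r^2/6}$. There are at most $N^4$ pairs of a batch and a tile. The total time is $O\big(N\log^3N+u^2((N/u)\log^3N+r^2D)\big)$, as claimed.
\end{proof}

\textbf{A baseline:} Repeat clean-up with $Q=0$, reading one new goal each time, and tour the whole map after every $N^2$ repetitions to recover from failures. For $D\le N^{1/3}$ this local policy needs only lookahead one and has throughput at least
\begin{equation}\label{eq:base}
\lambda_0=\frac{c\,n}{N\log^3N}
\end{equation}
for a constant $c>0$.

\subsection{A Recording Serves Fresh Goals}

In this subsection we use only three facts about completions. They occur in list order, at most once per agent per step. They occur inside the goal. They are determined by the history so far.

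Let $\dist$ be the least $\ell_\infty$ distance between cells of two goals. For $t\ge N^{1/3}$, only $O(t^2/r^2)$ tiles are within distance $t$ of a given goal. So for every possible goal $g$,
\begin{equation}\label{eq:gap}
\Pr_{g'\sim\mu}[\dist(g,g')\le t]\le C_1(t/N)^2 .
\end{equation}
Fix $c_0\in(0,1)$ with $C_1c_0^2\le1/2$, and let $N$ be large.

Consider a planner with lookahead $k$ during a fixed interval of $L$ steps. For a given agent, let $g_0$ be its last visible goal at the start of the interval, and let $g_1,g_2,\dots$ be the later ones. Over all agents, these later goals are independent with law $\mu$, and independent of the past.

\begin{lemma}\label{lem:count}
If $L\le c_0NQ/4$, the agent completes $g_{Q+1}$ within the interval with probability at most $e^{-Q/8}$. Consequently every planner with lookahead $k$ has throughput $O(n/N)$.
\end{lemma}
\begin{proof}
Completing $g_{Q+1}$ requires the $Q$ gaps $\dist(g_q,g_{q+1})$, $1\le q\le Q$, to sum to at most $L$. Then at most $Q/4$ of them exceed $c_0N$. By \eqref{eq:gap}, each exceeds $c_0N$ with probability at least $1/2$ given the earlier goals. The Azuma--Hoeffding inequality gives the first claim.

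For the second, take $Q=N$ and $L=\lfloor c_0N^2/4\rfloor$. In each interval an agent completes at most $k+Q+Le^{-Q/8}=O(N)$ goals in expectation.
\end{proof}

\begin{lemma}[Generalization]\label{lem:gen}
Let $T\ge N^{1/3}$, $Q\le N$ and $L=JT\le c_0NQ/4$. Let $W$ be the number of completions in a random recording of the interval, and let $U$ be its value in \eqref{eq:lp}. Then
\[
\E U\ \ge\ \E W-n\Big(k+C_1Q(Q+1)(T/N)^2+Le^{-Q/8}\Big)-O\Big(\sqrt{nQ^3d\log N}\Big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: duality.} For $y\in[0,\beta]^d$, charge the price $y_\theta$ for each request of type $\theta$. Let $V_y$ be the optimal value function of the single-agent MDP with these charges. Stopping is free, so $0\le V_y\le Q$. All $d$ types may be requested, so $V_y$ does not depend on the recording. Put $v_y(A)=\E_w V_y(0,A,0,w)$ for a fresh window $w$.

The objective in \eqref{eq:lp} equals $\min_y[G(\pi)-y\cdot(x(\pi)-c)]$. The bracket is affine in $y$ and in the occupancy measure of $\pi$. The minimax theorem gives
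\begin{equation}\label{eq:dual}
U=\min_{y\in[0,\beta]^d}\Big[\sum_iv_y(A_i)+y\cdot c\Big].
\end{equation}

\emph{Step 2: shadows.} We associate with each recorded agent a path in the MDP, its \emph{shadow}. With $q$ claims, the shadow has window $(g_{q+1},\dots,g_{q+k+1})$. At the start of a round it stops if $q=Q$, or if
\[
\dist(g_q,g_{q+1})\le T\quad\text{or}\quad\dist(g_{q+1},g_{q+2})\le T.
\]
Otherwise it requests the type of its agent's seat, and claims exactly when the agent completes $g_{q+1}$ in that round.

In such a round the agent completes neither $g_q$ nor $g_{q+2}$, since both are too far away. So $g_{q+1}$ is its only completion and the claim is legal. By induction, until the shadow stops, $q$ is the number of the goals $g_1,g_2,\dots$ that its agent has completed.

Let $W'$ be the total number of shadow claims. A shadow misses the at most $k$ completions of initially visible goals. If its agent completes $g_{Q+1}$, it misses at most $L$ others. Otherwise it misses at most $Q$ others, and only if one of the $Q+1$ gaps in $g_0,\dots,g_{Q+1}$ is at most $T$. By \eqref{eq:gap} and Lemma~\ref{lem:count},
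\begin{equation}\label{eq:shadow}
\E W'\ge\E W-n\big(k+C_1Q(Q+1)(T/N)^2+Le^{-Q/8}\big).
\end{equation}

\emph{Step 3: a martingale.} Reveal the randomness in the following order. First reveal the past, the initially visible goals and the planner's random bits. Next reveal the $n$ initial windows, one at a time. Then, for each round, reveal whatever else the planner reads in that round, which determines the seats. After that, reveal the new window entry of each claiming shadow, one at a time.

Suppose a shadow claims $g_{q+1}$. By the end of the round the planner has seen that list only up to $g_{q+k+1}$, which was already in the window. So the new entry $g_{q+k+2}$ has law $\mu$ given everything revealed before it. This is where the extra goal of lookahead is used.

Consider a shadow transition from state $\xi$ to $\xi'$, with request $\theta$ and claim indicator $\chi$. Let $\bar V_y$ be the mean of $V_y$ under the MDP's transition law for this state and action. Bellman's inequality gives
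\[
\chi-y_\theta\ \le\ V_y(\xi)-\bar V_y\ =\ V_y(\xi)-V_y(\xi')+\big(V_y(\xi')-\bar V_y\big).
\]
The last bracket is zero unless there is a claim. Sum over all transitions of all shadows. The shadows use distinct recorded seats, so their charges total at most $y\cdot c$. Since $V_y\ge0$ at their final states,
\begin{equation}\label{eq:bell}
W'\le\sum_iv_y(A_i)+y\cdot c+Z_y .
\end{equation}
Here $Z_y$ is the sum of the $n$ initial deviations $V_y(0,A_i,0,w_i)-v_y(A_i)$ and the at most $nQ$ brackets at claims.

In the order of revelation, each of these terms has conditional mean zero and lies in an interval of length $Q$. Pad the sequence with zeros to length $n(Q+1)$. Hoeffding's lemma gives
\[
\E e^{tZ_y}\le\exp\big(t^2n(Q+1)Q^2/8\big)\qquad\text{for all real }t.
\]

\emph{Step 4: all prices at once.} Let $\mathcal Y$ consist of the vectors in $[0,\beta]^d$ whose coordinates are multiples of $1/(nJ)$. Then $\log|\mathcal Y|=O(d\log N)$, and the preceding bound implies
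\[
\E\max_{y\in\mathcal Y}Z_y=O\big(\sqrt{nQ^3d\log N}\big).
\]
Rounding a price vector up to $\mathcal Y$ does not increase $v_y$. It increases $y\cdot c$ by at most one, because $\sum_\theta c_\theta=nJ$. So \eqref{eq:dual} and \eqref{eq:bell} give $U\ge W'-\max_{y\in\mathcal Y}Z_y-1$. Take expectations and use \eqref{eq:shadow}.
\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
Fix a recording with value $U$. An episode that starts with fresh lists is collision-free, and the expected number of goals claimed on granted seats is at least $U-\beta\sqrt{dnJ}$.
\end{lemma}
\begin{proof}
To board, list the initial cells of the recording first, give all agents key $0$, and sort the whole map. This reads no goals. In each pause, apply Lemma~\ref{lem:assign} in every district to the starting cells of the next round's seats, labeled by type. Every seat then holds exactly one agent, so the replayed motion is collision-free.

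For the analysis, extend each agent's itinerary as if it were never refused. Given the starting districts, the extended itineraries are independent and follow $\pi$. Their number $Y_\theta$ of requests for $\theta$ is a sum of independent indicators with mean $x_\theta$, so its variance is at most $x_\theta$. Hence
\[
\E(Y_\theta-c_\theta)_+\le(x_\theta-c_\theta)_++\sqrt{x_\theta}.
\]
The actual requests are a subset of the extended ones. By Lemma~\ref{lem:assign}, at most $\Lambda\sum_\theta(Y_\theta-c_\theta)_+$ agents are refused, and each loses at most $Q$ claims. The expected number of remaining claims is at least
\[
G(\pi)-\beta\sum_\theta(x_\theta-c_\theta)_+-\beta\sum_\theta\sqrt{x_\theta}.
\]
The first two terms equal $U$. Since $\sum_\theta x_\theta\le nJ$, Cauchy--Schwarz bounds the last sum by $\sqrt{dnJ}$.
\end{proof}

\subsection{Throughput of Record and Replay}\label{app:main}

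\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\lambda(\cP)$ and $\varepsilon=(S/n)^{1/19}$. Since $S=\Omega(N^{4/3})$ and $n\le N^2$, we have $\varepsilon=\Omega(N^{-2/57})$. By taking $C$ large, we may assume that $N$ is large and that $\varepsilon\log^4N$ is below any fixed constant. If $\lambda\le\lambda_0$, the baseline \eqref{eq:base} suffices, so assume $\lambda>\lambda_0$.

Set
\[
Q=\lceil\varepsilon^{-2}\rceil,\qquad T=\lceil\varepsilon^{3/2}N\rceil,\qquad J=\Big\lfloor\frac{c_0NQ}{4T}\Big\rfloor,
\]
and let $\ell$ be the largest power of two with $\ell\le\varepsilon T$. Then $L=\Theta(NQ)$, $J=\Theta(\varepsilon^{-7/2})$ and $K=\Theta(\varepsilon^{-5})$. Also $T\ge N^{1/3}$, $Q\le N^{1/10}$ and $Le^{-Q/8}\le1$. The choice of exponent gives
\begin{equation}\label{eq:dim}
\sqrt{dJ/n}=JK\sqrt{(S+1)/n}=O(\varepsilon^{-17/2}\varepsilon^{19/2})=O(\varepsilon).
\end{equation}

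\emph{Goals per episode.} Cut time into intervals of length $L$. By the definition of $\lambda$, some interval has $\E W\ge\lambda L-1$. Fix a recording of it with $U\ge\E U$.

We bound the errors in Lemmas~\ref{lem:gen} and~\ref{lem:replay}. Both $k+1$ and $Q^2(T/N)^2$ are $O(\varepsilon Q)$. By \eqref{eq:dim} and $Q=O(J)$, both $\sqrt{nQ^3d\log N}$ and $\beta\sqrt{dnJ}$ are $O(nQ\varepsilon\log N)$. So an episode with fresh lists completes, in expectation, at least
\[
\lambda L-O(nQ\varepsilon\log N)\ \ge\ \big(1-O(\varepsilon\log^4N)\big)\lambda L
\]
goals. The last step uses $\lambda>\lambda_0$ and $L=\Theta(NQ)$.

\emph{Steps per episode.} The rounds take $L$ steps. The pauses take $O(J\ell\log^3N)=O(\varepsilon L\log^3N)$ steps. Boarding and the $k+1$ clean-ups take
\[
O\big(\sqrt Q\,N\log^3N+QN^{2/3}\big)=O(\varepsilon L\log^3N)
\]
steps. The full tours take $O(N^2)$ steps per $N^2$ episodes. The total is $(1+O(\varepsilon\log^3N))L$ steps per episode.

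\emph{The long run.} During an episode an agent reads only the goals it claims and $k+1$ more. These are among its first $Q+k+1$ goals, so Lemma~\ref{lem:clean} applies. If clean-up serves them all, the next episode has fresh lists. After the full tours the lists are fresh in any case.

Within one iteration of the outer loop, the probability that any clean-up request is refused is at most $N^6e^{-r^2/6}=O(\varepsilon)$. So every episode starts with fresh lists with probability $1-O(\varepsilon)$. All durations are fixed, and dividing goals by steps gives throughput at least $(1-O(\varepsilon\log^4N))\lambda$.

\emph{Computation.} The MDP has $O(JKQS^{k+1})$ states and $O(KS)$ actions per state. The sorting networks and routing schedules have polynomial size and are built in polynomial time. Online, an agent looks up its move from the time and its cell, runs the constant-size protocol of Lemma~\ref{lem:gate}, and draws one action per round.
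\end{proof}

\subsection{Goals on Every Cell}\label{app:service}

\begin{proof}[Proof of Theorem~\ref{thm:service}]
Put $\eta=N^2/(n\Gamma)$; we may assume $\eta\le1$. Let $a$ be the largest power of two with $a^2\le\Gamma\sqrt\eta$. It exists because $\Gamma^2\eta\ge1$, and $a\le r$ because $\Gamma\le N^{1/3}$. Divide the map into \emph{sites} of $a\times a$ blocks. There are $S=M^2/a^2\le4n\sqrt\eta$ sites.

Define an auxiliary problem by replacing each goal cell with the set of free cells in its site. The resulting law is $C_0$-spread. Call the multiples of $\Gamma D$ \emph{checkpoints}. An auxiliary goal is completed when the agent is in it at a checkpoint.

Every service period of the given planner contains a checkpoint, and an agent's service periods are disjoint. By induction along each list, the auxiliary completion count is never smaller than the planner's own count. So the planner can be run in the auxiliary problem with lookahead $k$, drawing the exact cell within each site privately according to $\mu$. Its auxiliary throughput is at least $\lambda$.

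The auxiliary completion rule has the three properties used in Lemmas~\ref{lem:count} and~\ref{lem:gen}. We therefore carry out the proof of Theorem~\ref{thm:main} for these $S$ goals, with two changes.

First, at each replayed checkpoint we tour all sites by Lemma~\ref{lem:tour}, waiting $D$ steps on each cell. An agent that claims a site is inside it at some checkpoint of that round, so it serves its true goal cell. The tour restores all positions and the replay continues. The relative overhead is $O(a^2D/(\Gamma D))=O(\sqrt\eta)$.

Second, clean-up, the full tours and the baseline also wait $D$ steps on each cell. They visit every cell of the relevant tile, so they serve the true goals. The extra time per episode is
\[
O(QN^{2/3}D)=O(LN^{-1/12})=O(\varepsilon L).
\]
Finally, $\varepsilon=(S/n)^{1/19}=O(\eta^{1/38})$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
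A planner for one service time can be run with a shorter one and completes at least as many goals. So $f(j)=\ln\lambda^*_{2^j}$ is nonincreasing. By Lemma~\ref{lem:count} and \eqref{eq:base}, its total decrease over the range $2^j\le N^{1/3}$ is $O(\log\log N)$.

Let $\Gamma=2^p$ be the least power of two with $\Gamma\ge\log^{190}N$. Then $p=O(\log\log N)$, and $\Gamma N^{1/4}\le N^{1/3}$ for large $N$. Each decrement of $f$ occurs in at most $p$ terms of the following sum, so
\[
\sum_{j\ge0:\ 2^j\le N^{1/4}}\big(f(j)-f(j+p)\big)=O\big((\log\log N)^2\big).
\]
There are $\Theta(\log N)$ nonnegative terms, with mean $O(\delta^2)$. By Markov's inequality, all but an $O(\delta)$ fraction are at most $\delta$. For the corresponding $D=2^j$ we have $\lambda^*_{\Gamma D}\ge e^{-\delta}\lambda^*_D$.

Apply Theorem~\ref{thm:service} to a planner with throughput at least $(1-\delta)\lambda^*_{\Gamma D}$. Since $n\ge\rho N^2$, the additional relative loss is $O(\Gamma^{-1/38}\log^4N)=O(1/\log N)=O(\delta)$.
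\end{proof}

\end{document}
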